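# Non-monotone Submodular Maximization in a Single Random Order Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a non-negative, not necessarily monotone, submodular function whose ground set arrives once, in random order. For a matroid constraint, we give a polynomial time semi-streaming algorithm with approximation ratio $1+7\sqrt6/12+\varepsilon\approx2.429$. The previous ratios were $3.494$, from a black-box reduction that cannot go below $3.09$, and $3.263$, which is optimal under adversarial order. Our algorithm needs only the first $\varepsilon$ fraction of the stream to be random. We also determine the optimal ratio when the number of stored elements may be any function of the rank. It is $e/(e-1)$ for $p$-matchoids, whatever $p$ is. This yields an optimal fixed-parameter offline approximation for the intersection of any number of matroids.

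## 1 Introduction

Many selection problems ask for a feasible set maximizing a submodular function $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$. Under a matroid constraint the monotone case is well understood: the ratio $\frac e{e-1}$ is achievable [CCPV11] and optimal [NW78]. Non-monotone objectives, such as cut functions, are harder, because an element that looks useful can destroy the value of others. A long line of work led to the ratio $2.494$ [BF24], while $2.09$ cannot be reached with polynomially many queries [OV11]. Recent techniques, discussed below, give $9/4$.

In the *data stream* model, the $n$ elements of $\mathcal N$ are read one by one and only a few can be kept. A *semi-streaming* algorithm uses $r\cdot\mathrm{polylog}(n)$ memory, where the rank $r$ is the largest size of a feasible set. Both polynomial time and *fixed-parameter tractable* (FPT) algorithms have been studied, the latter running in time $g(r)\cdot\mathrm{poly}(n)$. For a matroid and one pass in adversarial order, Hajiaghayi, Mittal and Monemizadeh [HMM26] recently determined the optimal ratios. They are $3.263$ with polynomially many queries and $3.147$ with unlimited queries.

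A uniformly random arrival order permits better ratios [ASS19, LRVZ21]. For a matroid and a non-monotone objective, Nematollahi, Vladu and Zhao [NVZ25] obtained the ratio $2$ in FPT time, which is optimal for semi-streaming algorithms [RZ22]. Buchbinder, Feldman, Liu and Sarkar [BFLS26] turned this method into a general reduction from streaming to offline algorithms, and Aggarwal [Agg26] improved several of the resulting bounds for $p$-systems and their subclasses. For matroids, the reduction converts an offline ratio $\alpha$ into $\alpha+1$. Hence, no polynomial time offline algorithm can bring it below $3.09$.

### 1.1 Our Results

An algorithm has ratio $\alpha$ if its output $S$ satisfies $\alpha\cdot\mathbb E[f(S)]\ge f(OPT)$, where $OPT$ is an optimal solution. Our first theorem removes most of the loss of the above reduction.

**Theorem 1.1 (Polynomial time algorithm).** *Let $(\mathcal N,\mathcal I)$ be a matroid of rank $r$, and let $f$ be non-negative and submodular. For every small enough $\varepsilon>0$, there is a polynomial time single-pass algorithm that stores $O(r\varepsilon^{-5}\log(r/\varepsilon))$ elements and numbers and, under a uniformly random arrival order, has ratio*
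$$1+\frac{7\sqrt6}{12}+\varepsilon\le2.429+\varepsilon .$$
*The guarantee remains true if an adversary reorders everything after the first $\varepsilon n$ elements.*

| Constraint | Time | Stored elements | Adversarial order | Random order |
|---|---|---|---|---|
| Matroid | Poly | $\tilde O(r)$ | $3.263$, tight [HMM26] | **2.429** ($3.494$ [BFLS26], $3.263$ [HMM26]) |
| Matroid | FPT | $\tilde O(r)$ | $3.147$, tight [HMM26] | $2$ [NVZ25], tight [RZ22] |
| Matroid $p$-intersection | FPT | independent of $n$ | $2$ [FNSZ22], tight [FNSZ23] | **1.582, tight** ($2$ [FNSZ22]) |
| $p$-Matchoid | FPT | independent of $n$ | – | **1.582, tight** ($p+1$ [BFLS26]) |

*Table 1: Single-pass ratios for non-monotone objectives, omitting $\varepsilon$. New results are in bold, followed by the earlier ratios known to us.*

**Random versus adversarial order.** Together with the lower bound of [HMM26], Theorem 1.1 separates the two orders for polynomial time algorithms and non-monotone objectives. A short random prefix already creates the separation.

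**Streaming versus offline.** The ratio is better than the offline ratio $2.494$ that [BFLS26] fed into their reduction. It falls short of $9/4$, which is achievable offline (see Section 5.1), and we do not know whether it is optimal. For a cardinality constraint, [HMM26] reach $9/4$ even in adversarial order.

Our second theorem is tight. It concerns algorithms whose memory may depend arbitrarily on the rank, a regime studied in [FNSZ22, HW23].

**Theorem 1.2 (Memory independent of the stream length).** *Let $(\mathcal N,\mathcal I)$ be a $p$-matchoid of rank $r$, given by one independence oracle per matroid, and let $f$ be non-negative and submodular. There are a computable function $g$ and a single-pass algorithm that stores $g(r,p,\varepsilon)$ elements, runs in time $g(r,p,\varepsilon)\cdot\mathrm{poly}(n)$, and has ratio $\frac e{e-1}+\varepsilon$ under a uniformly random arrival order.*

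Beating $\frac e{e-1}$ by a constant requires $\Omega(n/r^2)$ memory, already for coverage functions under a cardinality constraint in random order [MV19]. Thus, in this regime neither non-monotonicity nor additional matroids change the optimal ratio.

Our function $g$ is doubly exponential. The lower bound of $2$ from [RZ22] is often quoted for all algorithms with $o(n/r^2)$ memory. As we recall it, it is proved for $n=2^{o(r)}$, where $g$ exceeds $n$. Theorem 1.2 shows that some such restriction is necessary.

### Techniques

Theorem 1.1 combines a streaming component with an offline one, and the following definition is the interface between them. Fix an integer $\ell\ge10$ and let $\delta=1/\ell$. Let $c$ be the largest multiple of $\delta$ with
$$c^2\le\frac2{3+\delta},\tag{1}$$
and let $\eta=c/\ell$. Note that $0.7\le c<1$. We write $F$ for the multilinear extension of $f$ (see Section 2).

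**Definition 1.1.** A *summary* consists of:

- disjoint independent sets $B_1,\dots,B_\ell$, called *layers*, whose union $D$ is ordered with $B_1$ first, then $B_2$, and so on;
- a weight $\theta_d\ge0$ for each $d\in D$;
- a set $H$ of non-loop elements, disjoint from $D$.

Let $\mathbf z_j=\eta\mathbf 1_{B_1\cup\dots\cup B_j}$, and let $\mathbf z_{<d}$ be $\eta$ times the indicator of the elements preceding $d$ in $D$. The summary is *accurate* for an independent set $Q$ disjoint from $D$ if:

- **(S1)** $|\theta_d-\partial_dF(\mathbf z_{<d})|\le\delta f(OPT)/r$ for every $d\in D$.
- **(S2)** For every $j\in[\ell]$ there is $B'_j\subseteq B_j$ such that $B'_j\cup(Q\cap H)\in\mathcal I$ and
$$\sum_{o\in Q\setminus H}\partial_oF(\mathbf z_j)\le(1+\delta)\sum_{d\in B'_j}\theta_d+2\delta f(OPT).$$

Informally, each layer contains a substitute for the part of $Q$ that was not stored.

**Proposition 1.3.** *Let $Q$ be the part of $OPT$ that arrives after the first $\lfloor\delta n\rfloor$ elements. There is a polynomial time single-pass algorithm that stores $O(r\delta^{-5}\log(r/\delta))$ elements and numbers and, with probability at least $1-2\delta$, outputs a summary that is accurate for $Q$. Only the first $\lfloor\delta n\rfloor$ elements need to be a uniformly random sequence.*

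This is a variant of the continuous greedy filtering of [NVZ25], using decreasing thresholds [BV14] and a sample-and-prune argument [KMVV15]. That such a filter needs only a random prefix was observed in [BFLS26].

**Proposition 1.4.** *There is a polynomial time algorithm, using space linear in the size of a given summary, that outputs a set $S\in\mathcal I$ with*
$$\Big(1+\frac1c+\frac c4\Big)\cdot\mathbb E[f(S)]\ge f(Q)-O(\delta)\cdot f(OPT)$$
*for every $Q$ for which the summary is accurate.*

Unlike a black-box reduction, Proposition 1.4 competes with $Q$ itself, although $Q\setminus H$ is gone. Its starting point is a first-order inequality (Lemma 5.1) combined with no-regret learning. We claim no novelty for this starting point. The inequality refines the double greedy analysis of [BFNS15]. Its constants are those of the non-monotone ratios in [HMM26], whose post-processing also uses no-regret learning. We also recall its case $c=1$ from a 2026 preprint of Aggarwal on online DR-submodular maximization.

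The new part is the accounting for the layers. Elements of $D$ must be removed to make room for $Q\cap H$. Yet these same elements may be the reason that $Q\setminus H$ looked worthless and was discarded. We show that keeping a $\frac c{1+c}$ fraction of such an element's average height in $\mathbf z_1,\dots,\mathbf z_\ell$ pays for this effect. That uses about $\frac{c^2}{2(1+c)}$ of the capacity of the matroid, and the first-order inequality uses $c$. Condition (1) says that both fit.

Theorem 1.2 is proved differently. We cut the stream into windows, and in every window the analysis proposes a substitute for each optimal element, possibly that element itself. The solution takes the proposal of the window in which the optimal element actually arrives. The arrival order thus performs the rounding of a continuous greedy process, and it selects any given non-optimal element only with small probability.

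**Additional result.** An offline algorithm can shuffle its input, so Theorem 1.2 implies the following.

**Corollary 1.5.** *Maximizing a non-negative submodular function over a $p$-matchoid admits a randomized $(\frac e{e-1}+\varepsilon)$-approximation in time $g(r,p,\varepsilon)\cdot\mathrm{poly}(n)$.*

This ratio is optimal for FPT algorithms in the oracle model [NW78]. It was known for a single matroid [NVZ25].

## 2 Preliminaries

### Submodular Functions

We write $S+u$ for $S\cup\{u\}$, $f(u\mid S)$ for $f(S+u)-f(S)$, and $t^+$ for $\max\{t,0\}$. The function $f$ is submodular if $f(u\mid S)\ge f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. A non-negative submodular function is subadditive.

**Lemma 2.1.** *Let $f$ be non-negative and submodular, let $A$ be a fixed set, and let $R$ be a random set.*

*(a) [FMV11] If $R\subseteq A$ contains each element of $A$ with probability $\rho$, then $\mathbb E[f(R)]\ge\rho f(A)$.*

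*(b) [BFNS14] If $R$ contains each element outside $A$ with probability at most $\rho$, then $\mathbb E[f(A\cup R)]\ge(1-\rho)f(A)$.*

### The Multilinear Extension

For $\mathbf x\in[0,1]^{\mathcal N}$, let $F(\mathbf x)=\mathbb E[f(R)]$, where $R$ contains each $u$ independently with probability $x_u$. The derivative $\partial_uF(\mathbf x)$ does not depend on $x_u$, and it is non-increasing in $\mathbf x$. If $\mathbf x$ and $\mathbf y$ have disjoint supports, Lemma 2.1(b) gives
$$F(\mathbf x+\mathbf y)\ge(1-\|\mathbf y\|_\infty)\,F(\mathbf x).\tag{2}$$

### Matroids and Matchoids

An element $u$ is a *loop* if $\{u\}\notin\mathcal I$. The polytope $\mathcal P$ of a matroid is the convex hull of the indicators of its independent sets. A *$p$-matchoid* is given by matroids $\mathcal M_h$ on ground sets $\mathcal N_h\subseteq\mathcal N$, with each element in at most $p$ of them. A set $S$ is independent if $S\cap\mathcal N_h$ is independent in $\mathcal M_h$ for every $h$.

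**Lemma 2.2 (Swap rounding [CVZ10]).** *Let $\mathbf w\in\mathcal P$ be a convex combination of independent sets that are presented one at a time. In polynomial time, storing $O(r)$ elements and without access to the objective, one can sample an independent set $I$ such that $\mathbb E[g(I)]\ge G(\mathbf w)$ for every submodular $g$ with multilinear extension $G$.*

In particular, $F(\mathbf w)\le f(OPT)$ on $\mathcal P$. Moreover, let $\mathbf 0\le\mathbf x\le\mathbf w$, and keep each $u\in I$ independently with probability $x_u/w_u$. The resulting set has expected value at least $F(\mathbf x)$. Indeed, the expected value after this thinning is a submodular function of $I$, and its multilinear extension at $\mathbf w$ is $F(\mathbf x)$.

**Lemma 2.3 (No-regret learning).** *Consider a matroid on $m$ elements and numbers $\zeta,\Gamma>0$. There is a procedure that, in each of $T=\lceil16m^2/\zeta^2\rceil$ rounds, outputs $\mathbf w_t\in\mathcal P$ and then receives an arbitrary $\mathbf V_t\in[-\Gamma,\Gamma]^m$, such that*
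$$\frac1T\sum_{t=1}^T\langle\mathbf V_t,\mathbf w^*-\mathbf w_t\rangle\le\zeta\Gamma\qquad\forall\,\mathbf w^*\in\mathcal P.$$
*It stores $O(m)$ numbers, and builds each $\mathbf w_t$ from $O(T)$ independent sets generated one at a time.*

*Proof.* Scale so that $\Gamma=1$. Let $\hat{\mathbf w}_t$ be the Euclidean projection of $T^{-1/2}\sum_{s<t}\mathbf V_s$ onto $\mathcal P$. This is follow-the-regularized-leader, whose average regret is at most $2m/\sqrt T$ [Sha12, Theorem 2.11]. Compute $\mathbf w_t$ by $T$ Frank–Wolfe steps on the projection problem, each step being a run of the matroid greedy algorithm. By [Jag13, Theorem 1] and strong convexity, $\|\mathbf w_t-\hat{\mathbf w}_t\|_2^2\le4m/T$. This adds at most $2m/\sqrt T$ to the average regret. ∎

### Oracles

Our algorithms know $n$ and $r\ge1$. They access $f$ by a value oracle and each matroid by an independence oracle, and they query only sets of stored elements. They need no oracle for $F$. In a matchoid, each element arrives with an identifier and with the names of its matroids.

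## 3 Algorithm for a Matroid Constraint

We first derive Theorem 1.1 from the two propositions, which are proved in Sections 4 and 5.

*Proof of Theorem 1.1.* Run the algorithm of Proposition 1.3 and pass its summary to the algorithm of Proposition 1.4. If no summary is produced, output $\varnothing$.

All elements of $OPT$ belong to $Q$ with the same probability, which is at least $1-\delta$. Lemma 2.1(a) therefore gives $\mathbb E[f(Q)]\ge(1-\delta)f(OPT)$. Let $\mathcal E$ be the event that the summary is accurate for $Q$. Since $f(Q)\le f(OPT)$,
$$\mathbb E[f(Q)\mathbf 1_{\mathcal E}]\ge(1-3\delta)f(OPT).$$
By Proposition 1.4 and the non-negativity of $f$,
$$\Big(1+\frac1c+\frac c4\Big)\mathbb E[f(S)]\ge(1-O(\delta))f(OPT).$$
As $c=\sqrt{2/3}-O(\delta)$, the coefficient on the left is $1+7\sqrt6/12+O(\delta)$. It remains to take $\ell$ to be a large enough constant multiple of $\lceil1/\varepsilon\rceil$. ∎

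## 4 Layered Filtering

This section proves Proposition 1.3. Set
$$k=\lceil2\delta^{-1}\ln(r/\delta)\rceil,\qquad b=\Big\lfloor\frac{\delta n}{\ell k+1}\Big\rfloor,\qquad\xi=\frac{\delta f(OPT)}r,$$
and let $\tilde{\mathcal N}$ be the set of elements after position $\lfloor\delta n\rfloor$. If $b=0$, then $n<(\ell k+1)/\delta$, and we take empty layers and put all non-loops of $\tilde{\mathcal N}$ in $H$.

Assume now that $b\ge1$, so $n/b\le2(\ell k+1)/\delta$. Cut the start of the stream into consecutive blocks $C_0,C_{1,1},\dots,C_{1,k},C_{2,1},\dots,C_{\ell,k}$ of size $b$.

An element $u$ *passes test $(j,i)$ at a set $B$* if $B+u\in\mathcal I$ and a fresh estimate of $\partial_uF(\mathbf z_{j-1}+\eta\mathbf 1_B)$ exceeds the threshold $\tau_i$ defined in Algorithm 1. The estimate averages $s$ independent samples of $f(u\mid R)$, where $R$ contains each element of $B_1\cup\dots\cup B_{j-1}\cup B$ independently with probability $\eta$.

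> **Algorithm 1: Layered Filtering**
>
> 1. Let $\tau_0$ be the largest value $f(u\mid\varnothing)^+$ of a non-loop $u\in C_0$, or $0$ if there is none. Let $\tau_i=\tau_0(1+\delta)^{-i}$.
> 2. For $j=1,\dots,\ell$:
>    - Set $B\gets\varnothing$.
>    - For $i=1,\dots,k$, read $C_{j,i}$. Whenever an element $u$ passes test $(j,i)$ at the current $B$, append it to $B$ and let $\theta_u$ be its estimate. Let $B_{j,i}$ be $B$ at the end of the block.
>    - Set $B_j\gets B_{j,k}$.
> 3. Add a non-loop $u\in\tilde{\mathcal N}$ to $H$ if $f(u\mid\varnothing)>\tau_0$, or if it passes some test $(j,i)$ at $B_{j,i}$.
> 4. Abort as soon as $|H|>2(\ell r+1)(\ell k+1)/\delta^2$.

Each $B_{j,i}$ is a prefix of $B_j$, so the algorithm obeys the claimed space bound.

**Lemma 4.1.** *Algorithm 1 aborts with probability at most $\delta$.*

*Proof.* We bound $\mathbb E|H|$ with Step 4 ignored. A random element outside $C_0$ is the strict maximum among itself and $C_0$ with probability at most $1/(b+1)$, where loops are given the value $-\infty$. Hence, at most $n/b$ elements enter $H$ in expectation because $f(u\mid\varnothing)>\tau_0$.

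Fix $(j,i)$. Let $\varphi(u,B)$ be the probability, over the samples, that $u$ passes test $(j,i)$ at $B$. It is non-increasing in $B$. Indeed, $\mathcal I$ is down-closed, and the sampled sets for a larger $B$ can be coupled to contain those for a smaller one.

Consider the moment before the $t$-th element of $C_{j,i}$ is read. Let $U_t$ be the set of unread elements and $B^t$ the current value of $B$. The next element is uniform in $U_t$, so given the past it is accepted with probability at least $\frac1n\sum_{u\in U_t}\varphi(u,B^t)$. In every execution $\tilde{\mathcal N}\subseteq U_t$ and $B^t\subseteq B_{j,i}$. Summing over the $b$ positions, with $B_{j,0}=\varnothing$, gives
$$\mathbb E\,|B_{j,i}\setminus B_{j,i-1}|\ge\frac bn\cdot\mathbb E\sum_{u\in\tilde{\mathcal N}}\varphi(u,B_{j,i}).$$
The left sides sum to at most $\ell r$ over all $(j,i)$. Therefore $\mathbb E|H|\le(\ell r+1)n/b$, and Markov's inequality completes the proof. ∎

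**Lemma 4.2.** *If Algorithm 1 does not abort and all its estimates have error at most $\xi$, then the summary is accurate for $Q$.*

*Proof.* Property (S1) is immediate. For (S2), fix $j$. For $o\in Q\setminus H$, let $i(o)$ be the least $i\in[k]$ such that $B_{j,i}$ spans $o$, or $k+1$ if there is none. We claim that
$$\partial_oF(\mathbf z_j)\le\tau_{i(o)-1}+\xi.\tag{3}$$
If $i(o)=1$, this holds because $f(o\mid\varnothing)\le\tau_0$. Otherwise $B_{j,i(o)-1}+o$ is independent, yet $o$ failed test $(j,i(o)-1)$. That test estimates the derivative at a point below $\mathbf z_j$, which proves (3).

Construct $B'_j$ by scanning $B_j$ in order and adding each element that keeps $B'_j\cup(Q\cap H)$ independent. For every $i\in[k]$, the set $(Q\cap H)\cup(B'_j\cap B_{j,i})$ spans $B_{j,i}$. It therefore spans the independent set $(Q\cap H)\cup\{o:i(o)\le i\}$, and so
$$|B'_j\cap B_{j,i}|\ge|\{o\in Q\setminus H:i(o)\le i\}|.$$
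The sets $B_{j,i}$ are nested, so the elements $o$ with $i(o)\le k$ can be assigned distinct elements $d\in B'_j\cap B_{j,i(o)}$. Each of these has $\theta_d>\tau_{i(o)}=\tau_{i(o)-1}/(1+\delta)$. For the other elements $o$ we have $\tau_{i(o)-1}=\tau_k\le\delta\tau_0/r\le\xi$. Summing (3) over at most $r$ elements gives (S2). ∎

*Proof of Proposition 1.3.* Every set queried for an estimate is a union of at most $\ell$ independent sets. Hence, each sample has absolute value at most $\ell f(OPT)$. There are at most $n\ell k$ estimates. By Hoeffding's inequality, some $s=O(r^2\delta^{-4}\log(n\ell k/\delta))$ makes all errors at most $\xi$ with probability at least $1-\delta$. Lemmas 4.1 and 4.2 now give the proposition. Neither lemma uses the order of $\tilde{\mathcal N}$. ∎

## 5 From a Summary to a Solution

This section proves Proposition 1.4. Throughout, $\alpha=1+1/c+c/4$. We fix a set $Q$ for which the summary is accurate, together with sets $B'_j$ as in (S2), and write $Q_H=Q\cap H$.

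### 5.1 A First-Order Inequality

Let $g\colon2^H\to\mathbb R_{\ge0}$ be submodular with multilinear extension $G$, and let $\boldsymbol\pi\in[0,1]^H$. Number the elements of $H$ as $1,\dots,|H|$ so that $\pi_i(1-\pi_i)$ is non-decreasing, and set
$$x_i=\frac{c\pi_i}{1+c\pi_i}.$$
Let $\underline{\mathbf x}^i$ and $\overline{\mathbf x}^i$ agree with $\mathbf x$ on the first $i$ coordinates. On the other coordinates, $\underline{\mathbf x}^i$ is $0$ and $\overline{\mathbf x}^i$ is $1$. Define
$$a_i=\partial_iG(\underline{\mathbf x}^{i-1}),\qquad b_i=\partial_iG(\overline{\mathbf x}^{i-1}),\qquad\Upsilon_i=(1-x_i)a_i+x_ib_i .$$

**Lemma 5.1.** *For every $A\subseteq H$,*
$$\alpha\,G(\mathbf x)\ge g(A)+\frac1c\,g(\varnothing)-\langle\boldsymbol\Upsilon,\mathbf 1_A-\boldsymbol\pi\rangle .$$

*Proof.* Let $\mathbf h^i$ agree with $\mathbf x$ on the first $i$ coordinates and with $\mathbf 1_A$ on the rest. Then $b_i\le\partial_iG(\mathbf h^{i-1})\le a_i$. Hence, $G(\mathbf h^{i-1})-G(\mathbf h^i)$ is at most $(1-x_i)a_i$ if $i\in A$, and at most $-x_ib_i$ otherwise. In both cases the bound equals $\mathbf 1_A(i)\Upsilon_i-x_ib_i$. Summing over $i$,
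$$g(A)-G(\mathbf x)\le\langle\boldsymbol\Upsilon,\mathbf 1_A-\boldsymbol\pi\rangle+\sum_i(\pi_i\Upsilon_i-x_ib_i).\tag{4}$$

Let $\omega_i=c\pi_i(1-\pi_i)$ and $\omega_0=0$. Since $x_i=c\pi_i(1-x_i)$,
$$\begin{aligned}\pi_i\Upsilon_i-x_ib_i&=\frac1c\,x_ia_i-\omega_i(1-x_i)b_i\\&=\frac1c\big[G(\underline{\mathbf x}^i)-G(\underline{\mathbf x}^{i-1})\big]+\omega_i\big[G(\overline{\mathbf x}^i)-G(\overline{\mathbf x}^{i-1})\big].\end{aligned}$$
The first terms sum to $(G(\mathbf x)-g(\varnothing))/c$. The second terms sum to
$$\omega_{|H|}G(\mathbf x)-\sum_i(\omega_i-\omega_{i-1})G(\overline{\mathbf x}^{i-1})\le\frac c4\,G(\mathbf x),$$
because $\omega_i$ is non-decreasing and $G\ge0$. Substituting into (4) proves the lemma. ∎

The proof works for every $c>0$. With $c=1$ and $H$ the set of all non-loops, Lemmas 2.2, 2.3 and 5.1 give the offline ratio $9/4+\varepsilon$ mentioned in the introduction.

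### 5.2 Paying for the Layers

For $d\in B_j$, let $\lambda_d=\lambda_{(j)}=\eta(\ell-j+1)/\ell$. This is the average of coordinate $d$ over $\mathbf z_1,\dots,\mathbf z_\ell$. Define the concave function
$$\psi_d(t)=\theta_d\Big[\frac1c\min\{t,\eta\}-(\lambda_d-t)^+\Big].$$
The first term rewards keeping $d$ at height $t$. The second charges for keeping it below its average height. Let
$$\Theta=\frac1\ell\sum_{j=1}^\ell\sum_{d\in B'_j}\theta_d .$$

**Lemma 5.2.** *For every $\mathbf y\in[0,\eta]^D$,*
$$F(\mathbf 1_{Q_H}+\mathbf y)+\frac1cF(\mathbf y)\ge f(Q)+\sum_{d\in D}\psi_d(y_d)-\Theta-9\delta f(OPT).$$

*Proof.* Recall that $\xi=\delta f(OPT)/r$, and note that $\eta|D|\le cr$. Raise the coordinates of $\mathbf y$ from zero in the order of $D$. When $d$ is raised, the current point is at most $\mathbf z_{<d}$. By (S1),
$$\frac1cF(\mathbf y)\ge\frac1c\sum_dy_d\theta_d-\delta f(OPT).\tag{5}$$
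Applying (5) to $\mathbf z_\ell\in\mathcal P$ shows that $\Theta\le(1/c+\delta)f(OPT)\le2f(OPT)$.

Let $\gamma_d=\partial_dF(\mathbf 1_{Q_H}+\mathbf z_{<d})$, so $\gamma_d\le\theta_d+\xi$. Raising coordinates in the same order, now starting from $\mathbf 1_{Q_H}$, gives
$$F(\mathbf 1_{Q_H}+\mathbf y)\ge f(Q_H)+\sum_dy_d\gamma_d,\qquad\frac1\ell\sum_jF(\mathbf 1_{Q_H}+\mathbf z_j)=f(Q_H)+\sum_d\lambda_d\gamma_d.\tag{6}$$
By (2) and submodularity, every $j$ satisfies
$$(1-\eta)f(Q)\le F(\mathbf 1_Q+\mathbf z_j)\le F(\mathbf 1_{Q_H}+\mathbf z_j)+\sum_{o\in Q\setminus H}\partial_oF(\mathbf z_j).$$
Average this over $j$, and use (S2), (6), $\eta\le\delta$ and $\Theta\le2f(OPT)$. The result is
$$F(\mathbf 1_{Q_H}+\mathbf y)\ge f(Q)+\sum_d(y_d-\lambda_d)\gamma_d-\Theta-5\delta f(OPT).\tag{7}$$

Since $f$ need not be monotone, some $\gamma_d$ may be negative. Let $E=\{d:\gamma_d<0\}$ and $\mathbf v=\mathbf 1_{Q_H}+\eta\mathbf 1_{D\setminus E}$. Starting from $\mathbf v$, raise the coordinates of $E$ to $\eta$ in order. When $d$ is raised, the current point is at least $\mathbf 1_{Q_H}+\mathbf z_{<d}$. Using (2) and subadditivity,
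$$\eta\sum_{d\in E}\gamma_d\ge F(\mathbf v+\eta\mathbf 1_E)-F(\mathbf v)\ge-\eta F(\mathbf v)\ge-2\delta f(OPT).$$

If $y_d<\lambda_d$, then $(y_d-\lambda_d)\gamma_d\ge-(\lambda_d-y_d)\theta_d-\eta\xi$. Otherwise, $(y_d-\lambda_d)\gamma_d\ge\eta\min\{\gamma_d,0\}$. Hence,
$$\sum_d(y_d-\lambda_d)\gamma_d\ge-\sum_d(\lambda_d-y_d)^+\theta_d-3\delta f(OPT).$$
Substituting this into (7) and adding (5) proves the lemma. ∎

The next lemma shows that the reward $\Theta$ can be collected while leaving room for $Q_H$. From here on, $\mathcal P$ is the polytope of the matroid restricted to $H\cup D$.

**Lemma 5.3.** *There is $\mathbf w^*\in\mathcal P$ that equals $c\mathbf 1_{Q_H}$ on $H$ and satisfies $\sum_{d\in D}\psi_d(w^*_d)=\Theta$.*

*Proof.* Let
$$\mathbf w^*=\sum_{j=1}^\ell\eta\,\mathbf 1_{Q_H\cup B'_j}+\sum_{j=1}^\ell\frac c{1+c}\,\lambda_{(j)}\,\mathbf 1_{B_j\setminus B'_j}.$$
All sets here are independent, and the coefficients sum to
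$$c+\frac c{1+c}\cdot\frac{c(1+\delta)}2 .$$
This is at most $1$ by (1), so $\mathbf w^*\in\mathcal P$. For $d\in B'_j$ we have $w^*_d=\eta$, and so $\psi_d(w^*_d)=\theta_d/\ell$. For $d\in B_j\setminus B'_j$ we have
$$\psi_d(w^*_d)=\theta_d\Big[\frac{\lambda_d}{1+c}-\frac{\lambda_d}{1+c}\Big]=0.\qquad∎$$

### 5.3 Proof of Proposition 1.4

Given $\mathbf w\in\mathcal P$, let $y_d=\min\{w_d,\eta\}$ for $d\in D$, and $\pi_u=\min\{w_u/c,1\}$ for $u\in H$. Obtain $\mathbf x$ and $\boldsymbol\Upsilon$ from Section 5.1, using the non-negative submodular function $g(X)=F(\mathbf 1_X+\mathbf y)$. Let $\mathbf s(\mathbf w)=\mathbf x+\mathbf y$, and note that $\mathbf s(\mathbf w)\le\mathbf w$. Define a vector $\mathbf V(\mathbf w)$ as follows.

- For $d\in D$, $V_d$ is the right derivative of $\psi_d$ at $w_d$.
- For $u\in H$, $V_u=\Upsilon_u/c$ if $w_u\le c$, and $V_u=\min\{\Upsilon_u,0\}/c$ otherwise.

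Neither $\mathbf s$ nor $\mathbf V$ depends on $Q$.

**Lemma 5.4.** *For every $\mathbf w\in\mathcal P$,*
$$\alpha F(\mathbf s(\mathbf w))\ge f(Q)-\langle\mathbf V(\mathbf w),\mathbf w^*-\mathbf w\rangle-9\delta f(OPT).$$

*Proof.* Apply Lemma 5.1 with $A=Q_H$, and then Lemmas 5.2 and 5.3. Since $\psi_d(y_d)=\psi_d(w_d)$,
$$\alpha F(\mathbf s(\mathbf w))\ge f(Q)-\sum_{d\in D}\big[\psi_d(w^*_d)-\psi_d(w_d)\big]-\sum_{u\in H}\Upsilon_u\big(\mathbf 1_{Q_H}(u)-\pi_u\big)-9\delta f(OPT).$$
By concavity, the term of $d$ is at most $V_d(w^*_d-w_d)$. If $w_u\le c$, the term of $u$ equals $V_u(w^*_u-w_u)$. If $w_u>c$, then $\pi_u=1$ and
$$\Upsilon_u\big(\mathbf 1_{Q_H}(u)-1\big)\le\min\{\Upsilon_u,0\}\big(\mathbf 1_{Q_H}(u)-w_u/c\big)=V_u(w^*_u-w_u).\qquad∎$$

*Proof of Proposition 1.4.* Let $m=|H\cup D|$. If $m=0$, Lemma 5.4 shows that $\varnothing$ is a valid output. Otherwise, let $\beta$ be the maximum of $f(\varnothing)$, the values $f(\{u\})$ for $u\in H\cup D$, and the weights $\theta_d$. Then $\beta\le2f(OPT)$, and $0\le f\le m\beta$ on subsets of $H\cup D$.

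Each $\Upsilon_u$ is the mean of an efficiently samplable random variable in $[-m\beta,m\beta]$. With $\lceil m^4/\delta^2\rceil$ samples per coordinate, we get an estimate $\tilde{\mathbf V}$ of $\mathbf V(\mathbf w)$ with
$$\|\tilde{\mathbf V}\|_\infty\le3m\beta\qquad\text{and}\qquad\mathbb E\|\tilde{\mathbf V}-\mathbf V(\mathbf w)\|_1\le2\delta\beta .$$

Run the procedure of Lemma 2.3 with $\Gamma=3m\beta$ and $\zeta=\delta/m$, answering each $\mathbf w_t$ with such an estimate. (If $\beta=0$, then $\mathbf V\equiv\mathbf 0$ and any points $\mathbf w_t$ will do.) For a uniformly random round $t$,
$$\mathbb E\langle\mathbf V(\mathbf w_t),\mathbf w^*-\mathbf w_t\rangle\le5\delta\beta\le10\delta f(OPT).$$
Lemma 5.4 now gives $\alpha\,\mathbb E[F(\mathbf s(\mathbf w_t))]\ge f(Q)-19\delta f(OPT)$.

Choose $t$ in advance, apply swap rounding while $\mathbf w_t$ is generated, and thin the result to $\mathbf s(\mathbf w_t)$ as described after Lemma 2.2. This yields the set $S$. The whole procedure takes polynomial time and stores $O(m+r)$ elements and numbers. ∎

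## 6 Optimal Algorithm for $p$-Matchoids

This section proves Theorem 1.2. Adding a free matroid if necessary, we assume that every element belongs to at least one matroid. An element $u$ *extends* an independent set $T$ if $u\notin T$ and $T+u\in\mathcal I$. Equivalently, no matroid $\mathcal M_h$ containing $u$ has $u$ in the span of $T\cap\mathcal N_h$.

### 6.1 Kernels

Let $U\subseteq\mathcal N$ be totally ordered. A set $K\subseteq U$ is a *$q$-kernel* of $U$ if, for all $T_1,\dots,T_q\in\mathcal I$, it contains the highest element of $U$ that extends every $T_j$, whenever such an element exists. The next lemma adapts the branching procedure of Huang and Ward [HW23] to several sets $T_j$.

**Lemma 6.1.** *A $q$-kernel of size at most $(pq+1)^{pqr}$ can be maintained in one pass over $U$, with time per element and memory bounded by a function of $p$, $q$ and $r$.*

*Proof.* We first construct a kernel offline, using a search tree. Each node holds a set $Y_{j,h}\subseteq\mathcal N_h$ for every $j\in[q]$ and every matroid $\mathcal M_h$. At the root, all these sets are empty.

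An element $u\in U$ is *eligible* at a node if, for every $j$ and every $\mathcal M_h$ containing $u$, it is not spanned by $Y_{j,h}$ in $\mathcal M_h$. If some element is eligible, the node adds the highest one, $u$, to $K$. If moreover its depth is below $pqr$, it gets a child for each pair $(j,h)$ with $u\in\mathcal N_h$, in which $u$ is added to $Y_{j,h}$. Every node has at most $pq$ children, which gives the size bound.

Fix $T_1,\dots,T_q$, and let $v$ be the highest element extending them all. Call a node *consistent* if each $Y_{j,h}$ lies in the span of $T_j\cap\mathcal N_h$. Each $Y_{j,h}$ is independent in $\mathcal M_h$, so a consistent node has depth
$$\sum_{j,h}|Y_{j,h}|\le\sum_{j,h}|T_j\cap\mathcal N_h|\le pqr.$$

The root is consistent. Consider a deepest consistent node. The element $v$ is eligible there, so the node selects some $u$ at least as high as $v$. If $u\ne v$, then $u$ is spanned by some $T_j\cap\mathcal N_h$, and adding $u$ to $Y_{j,h}$ preserves consistency. By the displayed bound the corresponding child exists, a contradiction. Hence $v\in K$.

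Finally, if $K$ is a $q$-kernel of $U$, then a $q$-kernel of $K+u$ is a $q$-kernel of $U+u$. We can therefore recompute the kernel after each arrival. ∎

### 6.2 The Algorithm

Fix $\delta\in(0,1)$, and let $W=\lceil2r^3/\delta\rceil$ and $q=(W+1)^r$. Throw $n$ balls independently and uniformly into $W$ bins, and cut the stream into consecutive windows whose sizes are the bin loads. Under a uniformly random order, the windows of the elements are then independent and uniform in $[W]$ (see [ASS19, LRVZ21, BFLS26]).

A *profile* over a set $S$ consists of at most $r$ non-empty lists, each of length at most $W$, with entries in $S\cup\{\bot\}$. Draw one uniform entry from each list, independently, and let $R$ be the set of drawn entries other than $\bot$. The profile orders the elements $u$ by $\mathbb E[f(u\mid R)]$, breaking ties by identifier. This expectation is computed exactly.

> **Algorithm 2: Window Kernels**
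>
> 1. Let $S_0=\varnothing$.
> 2. For $t=1,\dots,W$, read window $t$, and maintain a $q$-kernel of it under the order of each profile over $S_{t-1}$. Let $S_t$ be the union of $S_{t-1}$ and these kernels.
> 3. Return the most valuable independent subset of $S_W$.

There are at most $(|S_{t-1}|+2)^{rW}$ profiles in window $t$. By induction, $|S_W|$ is bounded by a function of $r$, $p$ and $\delta$. So are the time per element and the time of Step 3.

### 6.3 Proof of Theorem 1.2

Write $OPT=\{o_1,\dots,o_k\}$, where $k\le r$. Fix the windows of all other elements, and let $U_t$ be the set of those in window $t$. The windows $\sigma_1,\dots,\sigma_k$ of the optimal elements remain independent and uniform.

For each window $t$ and index $i\in[k]$, we define below a *proposal* $v_i^t\in U_t\cup\{o_i,\bot\}$. Index $i$ is *caught* at $t$ if $v_i^t=o_i$ and $\sigma_i=t$. The history $\mathcal H_t$ records which indices were caught up to window $t$, and when. Let
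$$X^t=\{v_i^{\sigma_i}:\sigma_i\le t\}\setminus\{\bot\},$$
and let $X^t_{-i}$ be the same set with index $i$ omitted. Define
$$\phi_i^t(u)=\mathbb E\big[f(u\mid X^{t-1}_{-i})\;\big|\;\mathcal H_{t-1}\big],$$
with the convention $f(\bot\mid\cdot)=0$.

The *group* of $i$ consists of $o_i$ and all elements proposed for $i$ so far. A *transversal* of some groups takes one element from each. Call $u$ *admissible* for $i$ if it extends every transversal of the other groups. The proposals of window $t$ are made for $i=1,\dots,k$ in turn:

- If $i$ was caught before $t$, or $\phi_i^t(o_i)<0$, then $v_i^t=\bot$.
- Otherwise, $v_i^t$ is the admissible element of $U_t+o_i$ maximizing $\phi_i^t$, with ties broken by identifier.

Adding an admissible element keeps the groups disjoint and all their transversals independent. Consequently, $o_i$ is always admissible for $i$, and every $X^t$ is independent. Note also that $\mathcal H_{t-1}$ determines all proposals up to and including window $t$.

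**Observation 6.2.** *Given $\mathcal H_{t-1}$, the variables $\sigma_i$ are independent. If $i$ has not been caught, then $\sigma_i$ is uniform on $A_i=[W]\setminus\{s<t:v_i^s=o_i\}$.*

*Proof.* Fix a possible history, and hence its proposals. By induction on the windows, this history occurs exactly when each caught index has its recorded value of $\sigma_i$ and each other index has $\sigma_i\in A_i$. This is a product event. ∎

**Lemma 6.3.** *Every proposal $v_i^t$ that lies in window $t$ belongs to $S_t$. In particular, $X^W\subseteq S_W$.*

*Proof.* We use induction on $t$. By Observation 6.2, the conditional law of $X^{t-1}_{-i}$ is that of a profile. A caught index $j$ contributes the list $(o_j)$. Any other index $j\ne i$ contributes one entry for each $s\in A_j$, namely $v_j^s$ if $s<t$ and $\bot$ otherwise.

Every entry other than $\bot$ is an earlier proposal lying in the window for which it was proposed. By induction, the profile is over $S_{t-1}$. Hence, Algorithm 2 maintains a $q$-kernel of window $t$ under the order given by $\phi_i^t$.

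No $o_j$ with $j\ne i$ is admissible for $i$, so all admissible elements of window $t$ lie in $U_t+o_i$. If $v_i^t$ is in the window, it is therefore the highest admissible element there. Admissibility means extending at most $(W+1)^{k-1}\le q$ independent sets, so the kernel contains $v_i^t$.

Finally, every $v_i^{\sigma_i}\ne\bot$ lies in window $\sigma_i$, which gives $X^W\subseteq S_W$. ∎

**Lemma 6.4.** *For every $t\in[W]$,*
$$\mathbb E[f(X^t)]-\mathbb E[f(X^{t-1})]\ge\frac1W\Big((1-\delta)f(OPT)-\mathbb E[f(X^{t-1})]\Big).$$

*Proof.* Let
$$\Delta=\sum_i\mathbf 1[\sigma_i=t]\cdot f(v_i^t\mid X^{t-1}_{-i}).$$
We have $\Delta=f(X^t)-f(X^{t-1})$ unless two optimal elements fall in window $t$, which happens with probability at most $k^2/(2W^2)$. All sets involved are independent, so the two quantities always differ by at most $(k+1)f(OPT)$. Hence,
$$\mathbb E[f(X^t)]-\mathbb E[f(X^{t-1})]\ge\mathbb E[\Delta]-\frac{k^3}{W^2}f(OPT).\tag{8}$$

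By Observation 6.2,
$$\mathbb E[\Delta\mid\mathcal H_{t-1}]=\sum_i\Pr[\sigma_i=t\mid\mathcal H_{t-1}]\cdot\phi_i^t(v_i^t).$$
If $i$ has not been caught, the probability is at least $1/W$ and $o_i\notin X^{t-1}$. By the choice of the proposal and submodularity,
$$\phi_i^t(v_i^t)\ge\phi_i^t(o_i)^+\ge\mathbb E[f(o_i\mid X^{t-1})\mid\mathcal H_{t-1}].$$
If $i$ has been caught, then both its term and $f(o_i\mid X^{t-1})$ are zero. Summing over $i$ and using submodularity again,
$$\mathbb E[\Delta]\ge\frac1W\,\mathbb E\big[f(OPT\cup X^{t-1})-f(X^{t-1})\big].$$

An element of $U_s$ can belong to $X^{t-1}$ only if some $\sigma_i$ equals $s$, which has probability at most $k/W$. Lemma 2.1(b) gives
$$\mathbb E[f(OPT\cup X^{t-1})]\ge(1-k/W)f(OPT).$$
The lemma follows from (8), since $(k+k^3)/W\le\delta$. ∎

*Proof of Theorem 1.2.* Iterating Lemma 6.4 from $f(X^0)\ge0$ gives
$$\mathbb E[f(X^W)]\ge\big(1-(1-1/W)^W\big)(1-\delta)f(OPT)\ge(1-1/e)(1-\delta)f(OPT).$$
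This holds for every fixing of the windows of the non-optimal elements. By Lemma 6.3, $X^W$ is an independent subset of $S_W$, so the output is at least as valuable. Taking $\delta=\min\{\varepsilon/4,1/2\}$ completes the proof. ∎
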